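# Pure Reactive Rules Capture Homomorphism-Closed PSPACE and EXPTIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the language KELPS of Kowalski and Sadri, a program is a set of timestamped reactive rules, and its task is to act so that the rules become true. KELPS was obtained from a larger language by leaving out logic programs. This raises the question of what reactive rules can express on their own.

We study this question for function-free programs, measuring a program by the class of finite initial databases from which its task can be solved. A *pure* program consists of a start action, one goal without a deadline, and disjunctive rules that relate one time to the next. It has no negation, equality, ordering of objects or causal theory. We prove that pure programs without external events define exactly the PSPACE classes that are closed under inverse homomorphisms. With one propositional external event, they define exactly the EXPTIME classes with this closure property.

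As a consequence, for a broad family of function-free programs, this closure property is the only obstacle to eliminating first-order conditions, derived predicates, state updates and non-reactive actions while preserving the solvable databases. The goal without a deadline is essential: quantifier-free rules with bounded time windows and no causal theory fail to define a polynomial-time class with the closure property.

## 1 Introduction

Rules that trigger actions are the basic construct of production systems, active databases and many agent languages. In practice they are supported by other machinery, such as negation, deletion of facts and recursive definitions. It is natural to ask how much of the power of these languages belongs to the rules themselves.

KELPS (Kowalski and Sadri 2016) makes this question precise. Its rules are sentences of classical logic, and computation is the generation of a model in which they are true. KELPS is the kernel of the language LPS, without its logic programs. Kowalski and Sadri proved that its operational semantics (OS) generates exactly the *reactive* models, in which every action is supported by a rule that has already been triggered. So two things have been given up: logic programs, and the ability to act preventatively or proactively. Their theorems do not say what this costs in expressive power.

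Figure 1 shows a program in a very small fragment of KELPS, which we call *pure*. Its task can be solved if and only if the relation *before* in the initial database has no cycle.

| | |
|---|---|
| Start rule: | $true \to start(1)$ |
| Goal rule: | $true \to \exists T\, halt(T)$ |
| Step rules: | $start(T) \land obj(X,T) \to wait(X,T+1)$ |
| | $wait(X,T) \to wait(X,T+1) \lor do(X,T+1)$ |
| | $before(X,Y,T) \land wait(X,T) \to wait(Y,T+1)$ |
| | $wait(X,T) \land halt(T) \to false$ |
| | $start(T) \land halt(T) \to false$ |
| Initial state: | $obj(a),\ obj(b),\ before(a,b)$ |
| Actions of a model: | $start(1), wait(a,2), wait(b,2), do(a,3), wait(b,3), do(b,4), halt(4)$ |

Fig. 1: A Pure Program.

Pure programs have two evident limitations. They have polynomial memory. They are also *monotone*: if the task can be solved from a database $B$, and there is a homomorphism from $A$ to $B$, then it can be solved from $A$.

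In this paper, we prove that there are no other limitations on the class of databases from which the task can be solved. Without external events, pure programs define exactly the monotone classes in PSPACE. With one propositional external event, they define exactly the monotone classes in EXPTIME. For example, let a database list equations of the forms $x+y=z$ and $x=1$. Then one fixed pure program, with no arithmetic on objects, has a model exactly when the equations have a rational solution.

The analogous statement for Datalog and polynomial time is false (Dawar and Kreutzer 2008). The corresponding results for existential rules depend on the creation of new objects (Rudolph and Thomazo 2015; Bourgaux et al. 2021), which pure programs cannot do. The main new ingredient is a counter, specified by universal sentences alone, which forces an agent to display a complete successor relation on the objects before it can halt.

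Sections 2 and 3 define the language and its semantics. Section 4 describes the counter. Section 5 states the main theorem, its consequences for larger fragments of KELPS and for growing databases, and a separation from programs with deadlines only. Sections 6 and 7 discuss related and future work. Complete proofs of the results of Section 5 are in the Appendix.

## 2 KELPS

We recall the parts of KELPS that we need. Time is $0,1,2,\dots$. A state $S_t$ is a set of facts, called *fluents*. The set $ev_t$ of events leading to $S_t$ is the union of a set $ext_t$ of external events and a set $acts_t$ of actions, with $ev_0$ empty. In rules, the last argument of a fluent or event is its timestamp.

An *FOL condition* is a first-order formula with a single timestamp, which it does not quantify. A *reactive rule* has the form $\forall X[antecedent \to \exists Y\, consequent]$. The antecedent is a conjunction of FOL conditions and temporal constraints. The consequent is a disjunction of such conjunctions, with timestamps no earlier than those of the antecedent. We omit the universal quantifiers.

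A *framework*, or program, consists of a set $R$ of rules, definitions of auxiliary predicates, and a *causal theory*. The causal theory determines the update $S_{t+1}=succ(S_t,ev_{t+1})$. It also contains a set $C_{pre}$ of preconditions $current(T-1)\land events(T)\to false$, whose two conjuncts are FOL conditions. If the causal theory is empty, the state never changes.

### 2.1 Vocabulary

Fix a finite relational vocabulary $\sigma$ of *input predicates*. A *database* $A$ is a finite $\sigma$-structure with a non-empty set $D$ of *objects*. As a state, $A$ is represented by its facts together with $obj(a)$ for every $a\in D$. Object variables range over $D$.

Complexity is measured in terms of $n=|D|$. A Turing machine receives $A$ as a list of tables, using an arbitrary order of the objects. Frameworks have no access to this order.

A *homomorphism* from $A$ to $B$ is a map on objects that takes every fact of $A$ to a fact of $B$. An *embedding* is an injective homomorphism that also takes non-facts to non-facts.

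***Definition.*** A class $K$ of databases is *monotone* if $A\in K$ whenever $A$ has a homomorphism to a member of $K$. It is *hereditary* if $A\in K$ whenever $A$ has an embedding into a member of $K$.

Every monotone class is hereditary. The monotone classes are the complements of the homomorphism-closed queries of database theory.

### 2.2 Pure frameworks

Let *start* and *halt* be actions, and let *signal* be an external event, all without object arguments.

***Definition.*** A *step rule* is a rule $a_1\land\dots\land a_m\to c_1\lor\dots\lor c_l$, with $m\ge1$ and $l\ge0$, where:

- each $a_i$ is an input atom, an *obj* atom, an action atom or a *signal* atom, with timestamp $T$;
- each $c_j$ is an action atom with timestamp $T+1$, or is $signal(T)$;
- all other arguments are object variables, and all of them occur in the antecedent.

An empty consequent is written *false*. The disjunct $signal(T)$ allows a rule to demand an action only when the signal has not occurred.

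***Definition.*** A *pure framework* has an empty causal theory, and consists of the start rule $true\to start(1)$, the goal rule $true\to\exists T\,halt(T)$, and finitely many step rules. Its *arity* is the largest number of object arguments of an action.

A framework is *closed* if it has no external events. So a closed pure framework does not mention *signal*.

### 2.3 Relational and bounded frameworks

We compare pure frameworks with two other families. The first allows arbitrary FOL conditions, preconditions and state updates.

***Definition.*** A framework with finitely many predicates, rules and preconditions is *relational* if:

- all arguments of fluents and events other than timestamps are object variables;
- temporal constraints compare terms of the form $T+c$ or $c$, where $c$ is a constant, by $<$, $\le$ or $=$;
- every object variable of a consequent is bound inside an FOL condition or occurs in the antecedent;
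- $succ$ is computable in space polynomial in $n$.

Time-independent auxiliary predicates are treated as input predicates. FOL conditions may also use *derived predicates*, whose truth can be decided from the current state and events in polynomial space.

In particular, derived predicates can be defined by function-free logic programs with stratified negation. The second family has deadlines only.

***Definition.*** A framework with finitely many rules is *bounded* if its causal theory is empty, it has no external event other than *signal*, and there is a number $w$ with the following property. Each rule is the universal closure of a Boolean combination of atoms and of equalities between object variables. Its timestamps all belong to $\{T,\dots,T+w\}$, or all belong to $\{0,\dots,w\}$, and its other arguments are object variables.

A consequent such as $\exists T'[a(X,T')\land T<T'\le T+w]$ is a finite disjunction, so it can be used in a bounded framework.

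## 3 The Model-theoretic Semantics

An initial state and a sequence of sets of events determine a Herbrand interpretation, consisting of all the timestamped fluents and events. Rules and preconditions have their classical truth values in this interpretation. The actions at time $t+1$ must be chosen before the external events at time $t+1$ are known.

***Definition.*** Let $F$ be a framework and $A$ a database. An *agent* is a function that maps every finite sequence $ext_1,\dots,ext_t$, $t\ge0$, to a set $acts_{t+1}$. The agent *solves* $F$ on $A$ if, for every infinite sequence of sets of external events, $R\cup C_{pre}$ is true in the resulting interpretation with initial state $A$. We write $Sol(F)$ for the class of databases on which some agent solves $F$, and say that $F$ *defines* this class.

If $F$ is closed, then $A\in Sol(F)$ simply means that $F$ has a model with initial state $A$.

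For pure frameworks, Kowalski and Sadri's notion of support is as follows. The action $start(1)$ and all *halt* actions are supported. Any other action is supported if it is a disjunct of an instance of a step rule whose antecedent is true. A model is *reactive* if all its actions are supported.

***Theorem 1.* Pure frameworks need only reactive models.** If $F$ is pure and $A\in Sol(F)$, then $F$ is solved on $A$ by an agent that generates only reactive models.

**Proof.** Run a solving agent on the same signals. At each time, perform only those of its actions that are supported in the interpretation generated so far. The start and goal rules remain true. Suppose the antecedent of an instance of a step rule is true in the new interpretation. Since it is a conjunction of atoms, it is true in the original one. So some disjunct of the consequent is true in the original one. This disjunct is either the signal or an action that is retained. ∎

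Theorem 4 of (Kowalski and Sadri 2016) says that the OS can generate every reactive interpretation of a range restricted framework, by making suitable choices. Pure frameworks are range restricted, because the object variables of each action occur in a strictly earlier antecedent. So the incompleteness of the OS does not affect their solvability.

## 4 Counting Without Negation

To simulate a Turing machine, a program needs a successor relation on the objects, with a first and a last element. Step rules can force an agent to choose a linear order, because the axioms of linear order are universal. But the statement that an object has a successor is existential.

Any model of a pure framework remains a model when some objects are deleted. Therefore an agent can always behave as if there were further objects, which the database does not contain. It can claim that such objects lie between $x$ and $y$, and so decline to make $y$ the successor of $x$.

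We allow these claims, but constrain how they change. The agent maintains a set $V$ of objects and a relation $G$ on gaps. A *gap* is a pair $(a,b)$ with $a<b$, where $a\in D\cup\{-\infty\}$, $b\in D\cup\{+\infty\}$, and at least one of $a,b$ is in $D$. The fact $G(a,b)$ is the agent's claim that a member of $V$ lies strictly between $a$ and $b$. Formally, $G$ consists of one binary and two unary predicates.

***Definition.*** The pair $(V,G)$ is *exact* if, for every gap $(a,b)$, $G(a,b)$ holds if and only if $a<x<b$ for some $x\in V$.

Figure 2 gives the constraints on a change from $(V,G)$ to $(V',G')$. They are universally quantified over objects $x$ and gaps $(a,b)$.

| | |
|---|---|
| (C1) | $b\le x\land\neg V(x)\land V'(x)\to\neg G'(a,b)$ |
| (C2) | $x\le a\land\neg G(a,b)\land G'(a,b)\to V(x)$ |
| (C3) | $a<x<b\land V'(x)\to G'(a,b)$ |

Fig. 2: The Counter.

An agent that counts through the subsets of $D$ in binary, keeping its claims exact, satisfies these constraints. Conversely, suppose that an agent starts with $V$ and $G$ empty and satisfies the constraints. It can make many false claims. But at the first time that $V=D$, the pair $(V,G)$ is necessarily exact (Lemma 1 in the Appendix). At that time, the gaps for which $G$ is false are precisely the successor pairs and the two ends of the order.

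The goal rule is used to ensure that this time arrives. The negations in Figure 2 are removed afterwards, by representing each predicate by two mutually exclusive actions.

## 5 Relationships between Frameworks and Complexity Classes

***Theorem 2.* Expressive completeness.** Let $k\ge2$ be at least the arity of every input predicate, and let $K$ be a class of databases.

1. $K$ is defined by a closed pure framework of arity at most $k$ if and only if $K$ is monotone and belongs to $\mathrm{NSPACE}(n^k)$.
2. $K$ is defined by a pure framework of arity at most $k$ if and only if $K$ is monotone and belongs to $\mathrm{DTIME}(2^{O(n^k)})$.

In particular, closed pure frameworks define exactly the monotone classes in PSPACE, and pure frameworks define exactly the monotone classes in EXPTIME.

**Proof Sketch:** Given $K$, the agent chooses a homomorphic image of the database and a linear order on it, and runs the counter. After each change of the counter, it must display an accepting computation of a machine for $K$ on the objects in $V$, using the successor relation that it claims. It may halt only after doing so with all objects in $V$. In case 2 the machine is alternating, and the signal makes the universal choices.

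If the database belongs to $K$, then so do its substructures, and an honest agent succeeds. If any agent succeeds, then the first computation on all the objects is genuine, so the image belongs to $K$. By monotonicity, so does the database.

***Corollary.* Arity gives a strict hierarchy.** There is an input vocabulary of unary and binary predicates over which, for every $k\ge2$, pure frameworks of arity at most $k+1$ define more classes than those of arity at most $k$. The same holds for closed pure frameworks.

The next theorem shows that, as far as solvability is concerned, the additional features of relational frameworks contribute only non-monotonicity.

***Theorem 3.* Elimination.** Let $F$ be a relational framework. There is a pure framework $F'$ with $Sol(F')=Sol(F)$ if and only if $Sol(F)$ is monotone. If $F$ is closed, then $F'$ can be chosen closed.

Solutions of $F$ may need preventative or proactive actions. By Theorem 1, solutions of $F'$ do not. The theorem preserves the solvable databases, but the two frameworks have different actions and timing.

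***Theorem 4.* Negated inputs and inequality.** Suppose that antecedents of step rules may also contain inequalities $X\ne Y$ and negated input atoms. Then Theorem 2 holds with "hereditary" in place of "monotone".

The construction also applies to a database that grows during the computation, without any bound on its eventual size. It then acts as an integrity constraint on the stream of states.

***Theorem 5.* Growing databases.** Let $K$ be a monotone class in PSPACE. There is a finite set of rules, consisting of the start rule, step rules without *signal*, and the rule
$$start(T)\to\exists T'[halt(T')\land T<T'],$$
with the following properties. Let the states be any sequence of databases $A_0,A_1,\dots$ in which objects and facts are added but never removed, and which the actions of these rules do not affect.

1. If some choice of actions makes the rules true, then every $A_t$ belongs to $K$.
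2. There is a single way of choosing $acts_{t+1}$ from $A_0,\dots,A_t$ that makes the rules true whenever every $A_t$ belongs to $K$.

Finally, the goal rule cannot be replaced by deadlines, even with the help of negation, equality and actions of arbitrary arity.

***Theorem 6.* Deadlines are not enough.** There is a monotone class, decidable in polynomial time, that no bounded framework defines.

**Proof Sketch:** The class limits the length of a chain in one relation to a tower function of a distance in another. By Ramsey's theorem, an agent that copes with the longest permitted chain treats some subchain uniformly for a long time. With deadlines only, this behaviour can be continued forever, and copied to chains of any length.

## 6 Related Work

### 6.1 LPS and temporal rules

Kowalski and Sadri (2016) compare the models generated by the OS with all the models of a given framework. Broda et al. (2022) map KELPS into answer set programming, where non-reactive behaviour can also be obtained. Our concern is instead with the classes of databases that frameworks can define.

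The division into start, step and eventuality rules resembles the normal form of Fisher (1997), which underlies MetateM. Temporal Datalog has PSPACE-complete data complexity (Chomicki and Imieliński 1988). Hardness results of this kind show that some difficult problem can be expressed after an encoding. Theorem 2 shows that every monotone problem of that complexity can be expressed on the database as it is given.

### 6.2 Datalog and production systems

Rules with negation and deletion capture PSPACE on ordered databases (Abiteboul and Vianu 1991). For languages with only one kind of first-order quantifier, capture theorems normally assume that a successor relation and its endpoints are part of the input. A recent example is (Jin and Mathur 2026).

Without this assumption, the natural candidates at the level of polynomial time fail. Datalog does not express all homomorphism-closed queries in P (Dawar and Kreutzer 2008; see also Afrati et al. 1995). Second-order Horn logic does not define all hereditary classes in P (Feng and Zhao 2014). We know of no earlier theorem capturing homomorphism-closed PSPACE by rules without negation, equality or order.

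### 6.3 Existential rules

The closest results are that existential rules express all recursively enumerable homomorphism-closed queries (Rudolph and Thomazo 2015), and that chase-terminating existential rules express all the decidable ones (Bourgaux et al. 2021). We take from this work the plan of guessing an order and a completion of the database, and running a machine on every subsequence of the order.

In those constructions, newly created objects hold all the runs side by side. Pure frameworks have only polynomial memory, so the runs must take place one after another, under the control of an agent that might omit the decisive one. The counter of Section 4 prevents this.

### 6.4 Preservation theorems and second-order logic

A hereditary first-order class of finite structures need not be definable by a universal sentence (Tait 1959). Theorem 4 shows that universal rules suffice for all hereditary classes in PSPACE, once time and one eventuality are available. Theorem 6 shows that time alone does not suffice. Its proof adapts Ramsey's (1930) argument for universal sentences.

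Our removal of negation and equality follows the method of Feder and Vardi (2003). Preservation theorems for full second-order logic are given by Bodirsky et al. (2021) and Guzmán-Pro and Rydval (2026). Their normal forms relativise to a quantified set, and retain both first-order quantifiers.

Second-order transitive-closure logic captures PSPACE (Harel and Peleg 1984). Ferrarotti et al. (2018) show that its existential fragment, with closure over relation variables only, collapses to existential first-order logic. They also prove PSPACE-hardness of model checking for universal transition formulas, using a successor relation in the input. Lemma 2 below shows that universal transition formulas, with auxiliary relations and universal initial and final conditions, define every hereditary class in PSPACE.

## 7 Conclusions and Future Work

Measured by the finite databases on which their task is solvable, pure reactive rules express everything that monotonicity and polynomial memory allow. They do so with reactive models alone, and with a single goal that has no deadline.

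The construction takes exponentially many steps, even for classes in P. It would be useful to know which classes can be defined by pure frameworks that halt in polynomially many steps. It also remains to characterise the classes defined by bounded frameworks, and to extend Theorem 5 to streams in which facts are deleted.

# Appendix

Three lemmas lead to Theorem 2. Lemma 1 concerns the counter, Lemma 2 uses the counter to simulate a machine, and Lemma 3 converts the simulation into a pure framework.

***Lemma 1.*** Let $D$ be a finite, non-empty, linearly ordered set. Call a sequence $(V_0,G_0),(V_1,G_1),\dots$ a *count* if $V_0$ and $G_0$ are empty and consecutive pairs satisfy (C1)–(C3).

1. There is a finite count consisting of exact pairs, in which every $V_i$ with $i>0$ is non-empty and the last is $D$.
2. In any count, if $t$ is the least index with $V_t=D$, then $(V_t,G_t)$ is exact.

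***Proof.*** (1) Given an exact pair with $V\ne D$, let $p$ be the least object outside $V$. Put $V'=\{p\}\cup\{x\in V: x>p\}$, and let $G'$ make the new pair exact. This is binary increment, so it eventually reaches $D$.

The only object that enters is $p$, and $V'$ has no member below $p$. This gives (C1). If $G(a,b)$ is false and $G'(a,b)$ is true, then $a<p<b$. Every $x\le a$ is then below $p$, and so belongs to $V$. This gives (C2). Exactness gives (C3).

(2) Since $D$ is non-empty, $t>0$. By (C3), $G_t(a,b)$ holds whenever an object lies strictly between $a$ and $b$.

Suppose that no object lies strictly between $a$ and $b$, but $G_t(a,b)$ holds. Let $s<t$ be the greatest index for which $G_s(a,b)$ is false. By (C2), $V_s$ contains every object $x\le a$. Since $V_s\ne D$, some object $x\ge b$ is outside $V_s$.

This object belongs to $V_t$. So there is an index $u$ with $s\le u<t$, $x\notin V_u$ and $x\in V_{u+1}$. By (C1), $G_{u+1}(a,b)$ is false. But $G_i(a,b)$ is true for all $i$ with $s<i\le t$, which is a contradiction. ∎

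***Definition.*** A *universal system* $\Phi$ consists of a finite relational vocabulary $\tau\supseteq\sigma$ and four universal first-order sentences, which may use negation and equality. The sentences $Init$ and $Final$ are over $\tau$. The sentences $Step_0$ and $Step_1$ are over $\tau$ and a primed copy of $\tau$. The system is *closed* if $Step_0$ and $Step_1$ are the same. Its *arity* is the largest arity in $\tau$.

The system defines a game on a database $A$. The player chooses a $\tau$-expansion $B_1$ of $A$ satisfying $Init$. If the current expansion $B_j$ satisfies $Final$, the player wins. Otherwise an opponent announces a bit $b$, and the player must choose an expansion $B_{j+1}$ of $A$ such that $(B_j,B_{j+1})$ satisfies $Step_b$. The player loses if there is no legal choice, or if the game goes on forever. We say that $\Phi$ *accepts* $A$ if the player has a winning strategy.

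***Lemma 2.*** Let $k$ be as in Theorem 2. Every hereditary class $K$ in $\mathrm{DTIME}(2^{O(n^k)})$ is the class accepted by a universal system of arity at most $k$. If $K$ belongs to $\mathrm{NSPACE}(n^k)$, then the system can be chosen closed.

***Proof.***

**The machine.** For a database $A$ with a linear order $<$, let $w(A,<)$ be the following word. Its positions are the tuples $\bar x\in D^k$, in lexicographic order. The letter at $\bar x$ records which atomic $\sigma$-formulas in $k$ variables, including equalities, are true of $\bar x$. It also records whether $\bar x$ is the first position, and whether it is the last. The word has length $n^k$, and the tables of $A$ can be recovered from it in linear space.

We use machines with a start state $q_0$, an accepting state $q_{acc}$ that has no transitions, and two sets $\delta_0,\delta_1$ of transitions. At each step an opponent announces a bit $b$, and the machine chooses an applicable transition from $\delta_b$. The machine *wins* on a word if it can force the computation to reach $q_{acc}$. It preserves the marks on the first and last positions, and never moves beyond them.

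There is such a machine $M$ that wins on $w(A,<)$ if and only if $A\in K$. If $K\in\mathrm{NSPACE}(n^k)$, tape compression gives a nondeterministic linear bounded automaton, and we take $\delta_0=\delta_1$. In general we use $\mathrm{ASPACE}(N)=\mathrm{DTIME}(2^{O(N)})$ (Chandra et al. 1981), which gives an alternating linear bounded automaton with binary universal choices. Existential transitions go into both sets, and the two alternatives of a universal choice go into $\delta_0$ and $\delta_1$ respectively.

**The system.** Add to $\sigma$ the predicates $<$, $V$ and $G$, a nullary predicate for each state of $M$, a $k$-ary predicate $head$, and a $k$-ary predicate for each tape letter. "The state is $q$" means that the predicate for $q$ is true and the other state predicates are false. "$\bar x$ holds $\gamma$" has the corresponding meaning for letters. Define:

- $min(x)$ as $V(x)\land\neg G(-\infty,x)$;
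- $max(x)$ as $V(x)\land\neg G(x,+\infty)$;
- $suc(x,y)$ as $V(x)\land V(y)\land x<y\land\neg G(x,y)$;
- $first(\bar x)$ as $\bigwedge_i min(x_i)$, and $last(\bar x)$ as $\bigwedge_i max(x_i)$;
- $next(\bar x,\bar y)$ as $\bigvee_i\big[\bigwedge_{j<i}x_j=y_j\land suc(x_i,y_i)\land\bigwedge_{j>i}(max(x_j)\land min(y_j))\big]$.

These formulas are quantifier-free. If $(V,G)$ is exact and $V$ is non-empty, then $first$, $last$ and $next$ define the endpoints and the successor relation of the lexicographic order on $V^k$.

The sentence $Launch$ says that the state is $q_0$, and that for all $\bar x\in V^k$:

- $head(\bar x)\leftrightarrow first(\bar x)$;
- $\bar x$ holds the letter determined by its atomic $\sigma$-formulas and the truth values of $first(\bar x)$ and $last(\bar x)$.

Let $\theta$ be a transition from state $q$ to state $r$ that replaces $\gamma$ by $\eta$. The sentence $Move_\theta$ says that the old state is $q$, the new state is $r$, $V$ and $G$ are unchanged, and for all $\bar x,\bar y\in V^k$:

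- if $head(\bar x)$, then $\bar x$ holds $\gamma$ before the step and $\eta$ after it;
- if $\neg head(\bar x)$, then the letter predicates of $\bar x$ are unchanged;
- if $\theta$ moves right, then $next(\bar x,\bar y)\to(head'(\bar y)\leftrightarrow head(\bar x))$ and $first(\bar y)\to\neg head'(\bar y)$;
- if $\theta$ moves left, then $next(\bar x,\bar y)\to(head'(\bar x)\leftrightarrow head(\bar y))$ and $last(\bar x)\to\neg head'(\bar x)$;
- if $\theta$ does not move, then $head'(\bar x)\leftrightarrow head(\bar x)$.

The sentence $Count$ says that the old state is $q_{acc}$, that (C1)–(C3) hold, and that the new structure satisfies $Launch$. The system is:

- $Init$: $<$ is a strict linear order, $V$ and $G$ are empty, and the state is $q_{acc}$;
- $Step_b$: $<$ is unchanged, and $Count\lor\bigvee_{\theta\in\delta_b}Move_\theta$;
- $Final$: the state is $q_{acc}$, and $\forall x\,V(x)$.

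Finite conjunctions and disjunctions of universal sentences are equivalent to universal sentences. So this is a universal system of arity at most $k$. It is closed if $\delta_0=\delta_1$.

Suppose that $(V,G)$ is exact and $V$ is non-empty, and let $A[V]$ be the substructure induced on $V$. Then $Launch$ says precisely that the machine predicates, restricted to $V^k$, describe the initial configuration on $w(A[V],<)$. From any configuration reached from this one, $Move_\theta$ says precisely that $\theta$ is applicable and has been applied.

**Every $A\in K$ is accepted.** The player chooses any order and follows the count of Lemma 1(1). After each $Count$ step, $A[V]\in K$, because $K$ is hereditary. The player follows a winning strategy of $M$ on $w(A[V],<)$ until the state is $q_{acc}$, keeping the head and letter predicates false outside $V^k$. After the last of these finitely many computations, $Final$ holds.

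**Every accepted $A$ is in $K$.** Fix a winning strategy, and let the opponent announce 0 until the first position with $V=D$. There is such a position, because the play reaches $Final$. Only $Count$ steps change $V$ or $G$. So this position is reached by a $Count$ step, and by Lemma 1(2) its pair $(V,G)$ is exact. It therefore describes the initial configuration of $M$ on $w(A,<)$.

From here, let the opponent play arbitrarily. Until the state is $q_{acc}$, only $Move$ steps are possible, and they are steps of $M$. The strategy reaches $Final$, and hence $q_{acc}$. So $M$ wins on $w(A,<)$, and $A\in K$. ∎

***Lemma 3.*** For every universal system $\Phi$ of arity at most $k$, where $k\ge2$, there is a pure framework $F$ of arity at most $k$ such that:

1. if $\Phi$ accepts $A$, then $A\in Sol(F)$;
2. if $A\in Sol(F)$, then $A$ has a homomorphism to a database accepted by $\Phi$.

If $\Phi$ is closed, then so is $F$.

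***Proof.*** First add to each $Step_b$ the statement that the relations of $\sigma$ are unchanged. Then replace equality throughout by a new binary predicate $\approx$. Add to $Init$ that $\approx$ is an equivalence relation respected by all the relations of $\tau$. Add to each $Step_b$ that $\approx$ is unchanged and is respected by all the primed relations. All these statements are universal. Write each of the four sentences as a conjunction of universally quantified clauses.

For each predicate $q\in\tau\cup\{\approx\}$, introduce actions $q^+$ and $q^-$. For a literal $\ell$ with predicate $q$ or $q'$ and arguments $\bar X$, let $[\ell]_T$ be $q^+(\bar X,T)$ if $\ell$ is positive, and $q^-(\bar X,T)$ otherwise. Let $\bar\ell$ be the complementary literal. Introduce also actions $init$, $go$ and $dom$. The expressions $obj(\bar X,T)$ and $dom(\bar X,T)$ abbreviate conjunctions over the variables in $\bar X$.

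The step rules of $F$ are as follows.

**(R1)** The control rules:

- $start(T)\to init(T+1)$
- $start(T)\land halt(T)\to false$
- $start(T)\to go(T+1)\lor halt(T+1)$
- $go(T)\to go(T+1)\lor halt(T+1)$
- $start(T)\land obj(X,T)\to dom(X,T+1)$
- $go(T)\land dom(X,T)\to dom(X,T+1)$

**(R2)** For every $q\in\tau\cup\{\approx\}$:

- $start(T)\land obj(\bar X,T)\to q^+(\bar X,T+1)\lor q^-(\bar X,T+1)$
- $go(T)\land dom(\bar X,T)\to q^+(\bar X,T+1)\lor q^-(\bar X,T+1)$
- $q^+(\bar X,T)\land q^-(\bar X,T)\to false$

**(R3)** For every $p\in\sigma$, the rule $start(T)\land p(\bar X,T)\to p^+(\bar X,T+1)$.

**(R4)** For every clause $\bigvee_i\ell_i$ of $Init$, the rule $init(T)\land\bigwedge_i[\bar\ell_i]_T\to false$. For every clause of $Final$, the same rule with $halt$ in place of $init$.

**(R5)** For every clause of $Step_b$, with variables $\bar X$, unprimed literals $\ell_i$ and primed literals $m_j$, the rule
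$$go(T)\land dom(\bar X,T)\land\bigwedge_i[\bar\ell_i]_T\to\bigvee_j[m_j]_{T+1}.$$
Unless $\Phi$ is closed, $signal(T)$ is added as a conjunct of the antecedent if $b=1$, and as a disjunct of the consequent if $b=0$.

To prove (1), let the agent perform $start$ at time 1 and then follow a winning strategy of the player. At time $j+1$ it performs the actions $q^+$ and $q^-$ that describe $B_j$, with $\approx$ as equality, and it performs $dom(a)$ for every object $a$. It performs $init$ if $j=1$. It performs $halt$ if $B_j$ satisfies $Final$, and $go$ otherwise. It takes the opponent's next bit to be 1 if and only if the signal occurs at time $j+1$. After $halt$ it does nothing. This makes (R1)–(R5) true, and the goal rule is true because the strategy is winning.

To prove (2), fix a solving agent, and consider the signal sequences with no signal at time 1. The actions at times 1 and 2 are the same for all of them. For any one of them, let $h$ be the first time at which $halt$ occurs.

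By (R1), $h\ge2$, $init$ occurs at time 2, $go$ occurs at times $2,\dots,h-1$, and $dom$ holds of every object at times $2,\dots,h$. By (R2), the actions at each of the times $2,\dots,h$ describe a unique structure on $D$. By (R4), the first of these satisfies the modified $Init$, and the last satisfies the modified $Final$. By (R5), for $2\le t<h$, the structures at times $t$ and $t+1$ satisfy the modified $Step_b$, where $b$ records the signal at time $t$.

So $\approx$ is the same congruence on all these structures, and their quotients satisfy the original sentences of $\Phi$. The quotients have a common $\sigma$-reduct $B$, which is determined at time 2. By (R3), the quotient map is a homomorphism from $A$ to $B$.

The structure at time $t+1$ depends only on the signals up to time $t$. By presenting the opponent's bits to the agent as signals at times $2,3,\dots$, the player therefore obtains a winning strategy on $B$. ∎

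***Proof of Theorem 2.*** Suppose that $K$ is monotone and satisfies the complexity bound. Since $K$ is hereditary, Lemma 2 gives a system that accepts exactly $K$, and is closed in case 1. Let $F$ be given by Lemma 3. Then $K\subseteq Sol(F)$. Every member of $Sol(F)$ has a homomorphism to a member of $K$, and so belongs to $K$.

Conversely, let $F$ be pure, of arity at most $k$. Let $f$ be a homomorphism from $A$ to $B$, and take an agent that solves $F$ on $B$. On $A$, perform $a(\bar x)$ exactly when that agent, given the same signals, performs $a(f(\bar x))$. If the antecedent of an instance of a step rule is true on $A$, then its image under $f$ is true on $B$. So the image of some disjunct is true on $B$, and that disjunct is true on $A$. The start and goal rules are also true. Hence $Sol(F)$ is monotone.

For the complexity bounds, let a position consist of the current actions, the current signal, and two bits recording whether the time is 0 and whether $halt$ has occurred. A position has $O(n^k)$ bits. Whether the next set of actions respects the start rule and the step rules can be checked from the database, the position and that set, in logarithmic additional space.

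The agent must make legal moves forever, visiting positions with the *halt* bit set infinitely often. This is a Büchi game with $2^{O(n^k)}$ positions, and can be solved in time polynomial in that number. If $F$ is closed, it suffices to guess, one position at a time, a path to a cycle on which the *halt* bit is set. This takes nondeterministic space $O(n^k)$. ∎

***Proof of the Corollary.*** Use a binary predicate *edge* and unary predicates *source*, *target*, *zero* and *one*. For a language $L$ of non-empty binary words, let $K_L$ consist of the acyclic databases in which no path from a source to a target spells a word of $L$. Here a vertex can be read as any digit that labels it. The class $K_L$ is monotone.

By the space hierarchy theorem, choose $L$ in $\mathrm{NSPACE}(n^{k+1})$ but not in $\mathrm{NSPACE}(n^k)$. Both classes are closed under complement (Immerman 1988; Szelepcsényi 1988). Non-membership in $K_L$ is verified by guessing a cycle, or a path and a word of $L$ of length at most $n$. So $K_L\in\mathrm{NSPACE}(n^{k+1})$.

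A word of length $n$ belongs to $L$ if and only if its labelled path, which has $n$ objects, is outside $K_L$. So $K_L\notin\mathrm{NSPACE}(n^k)$. Now apply Theorem 2(1). For frameworks with *signal*, use the time hierarchy theorem, try all words of length at most $n$, and apply Theorem 2(2). ∎

***Proof of Theorem 3.*** By Theorem 2, it suffices to show that $Sol(F)$ is in EXPTIME, and in PSPACE if $F$ is closed.

Take a rule or precondition, and assign objects to its universally quantified object variables. Each FOL condition now has a truth value at each time. These truth values form an infinite word over a finite alphabet. The instance of the rule is a first-order sentence about this word, using only the order of time. The alphabet and the sentence depend only on the rule.

The set of words satisfying the sentence is ω-regular (Büchi 1962). It is also a countable intersection of open sets, because for fixed values of the universal time variables, the truth of the implication is witnessed by a finite prefix. Every ω-regular set of this kind is accepted by a deterministic Büchi automaton (Landweber 1969).

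Run one copy of the appropriate automaton for each rule or precondition and each assignment. There are polynomially many copies. A position consists of the current state and events, the states of the copies, and a pointer to one copy. The pointer advances cyclically whenever that copy is in an accepting state. Then $R\cup C_{pre}$ is true if and only if the pointer advances infinitely often.

Positions have polynomially many bits, and moves can be computed in polynomial space. So solvability is a Büchi game of exponential size, and is in EXPTIME. If $F$ is closed, it is the existence of a reachable cycle on which the pointer advances. This can be decided in nondeterministic polynomial space, and so in PSPACE. ∎

***Proof of Theorem 4.*** The complexity bounds are proved as for Theorem 2. The transfer of an agent from $B$ to $A$ remains valid when $f$ is an embedding, since embeddings preserve inequalities and negated input atoms. So the classes defined are hereditary.

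Conversely, apply Lemma 2, and add to the framework of Lemma 3 the following rules, the second for every $p\in\sigma$:

- $start(T)\land obj(X,T)\land obj(Y,T)\land X\ne Y\to{\approx^-}(X,Y,T+1)$
- $start(T)\land obj(\bar X,T)\land\neg p(\bar X,T)\to p^-(\bar X,T+1)$

The agent in Lemma 3(1) makes these rules true. In Lemma 3(2), they force the quotient map to be an isomorphism from $A$ to $B$. So the framework defines exactly the class accepted by the system. ∎

***Proof of Theorem 5.*** Take a closed system $\Phi$ for $K$ from Lemma 2, and its framework from Lemma 3. Replace the goal rule by the rule displayed in the theorem, and add $halt(T)\to start(T+1)$. Note that (R1)–(R5) inspect the state only at times when $start$ occurs.

(1) In any model, $start$ occurs infinitely often. Let it occur at time $s$, and let $h$ be the first later time at which $halt$ occurs. Restrict the actions at times $s+1,\dots,h$ to the objects of $A_s$. As in Lemma 3(2), they give a play of $\Phi$ that reaches $Final$, on a database to which $A_s$ has a homomorphism. Since $\Phi$ is closed, it accepts that database. So $A_s\in K$. Every $A_t$ has a homomorphism to some such $A_s$, by inclusion, and so belongs to $K$.

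(2) Perform $start$ at time 1. Whenever $start$ occurs at time $s$, behave like the agent of Lemma 3(1) for the database $A_s$, ignoring later additions. When this agent performs $halt$, perform only $start$ at the next time. ∎

***Proof of Theorem 6.*** Let $tow(0)=1$ and $tow(d+1)=2^{tow(d)}$. Use unary predicates *source* and *target*, and binary predicates *edge* and *above*. Let $K$ consist of the databases for which there is no $d$ such that both:

- there is an *edge*-walk with $d$ edges from a source to a target;
- there is an *above*-walk with $tow(d)$ vertices.

Homomorphisms preserve walks, so $K$ is monotone. It is decided in polynomial time by comparing the shortest walk of the first kind with the longest walk of the second kind. The latter is unbounded if *above* has a cycle, and otherwise has at most $n$ vertices.

Let $P$ be an *edge*-path with $d$ edges, whose first vertex is the only source and whose last vertex is the only target. Let $A_{d,m}$ be the disjoint union of $P$ and the set $\{1,\dots,m\}$, strictly ordered by *above*. Then $A_{d,m}\in K$ if and only if $m<tow(d)$.

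Suppose that a bounded framework $F$, with window $w$, defines $K$. Let $r\ge2$ bound the arities of its predicates and the number of object variables in each rule.

**Uniform actions.** The *pattern* of an action atom records its predicate, which of its arguments are which elements of $P$, and the order and equalities among its other arguments. A set of actions is *uniform* if membership depends only on the pattern. The patterns are the same for all $m\ge r$, and their number is polynomial in $d$. So a uniform set can be used on any $A_{d,m}$ with $m\ge r$.

Every instance of a rule on $A_{d,m}$ lies within a copy of $A_{d,r}$ that contains $P$. Hence an agent that solves $F$ on $A_{d,r}$ with uniform sets also solves $F$ on every $A_{d,m}$ with $m\ge r$. This includes $m=tow(d)$ when $d$ is large. So it suffices to construct such an agent for large $d$.

**A finite horizon.** Say that an agent *survives* $L$ steps if, for all signals, it satisfies every rule instance whose timestamps are at most $L$. With uniform sets on $A_{d,r}$, the task is a safety game. A position records the last $w$ sets of actions and signals, and the minimum of the time and $w+1$.

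Let $L$ be the number of positions, which is at most exponential in a polynomial in $d$. The sets of positions from which the agent can survive $0,1,2,\dots$ further steps form a decreasing sequence, in which each set determines the next. The sequence is therefore constant from index $L$ onwards. So if an agent with uniform sets can survive $L$ steps, then some agent with uniform sets solves $F$.

**Ramsey's theorem.** Let $m=tow(d)-1$, and take an agent that solves $F$ on $A_{d,m}$. It prescribes a set of actions for each of the fewer than $2^L$ signal sequences of length less than $L$. Colour each increasing $r$-tuple from $\{1,\dots,m\}$ by the restrictions of all these sets to $P$ and the tuple, renaming the tuple as $1,\dots,r$. The number $c$ of colours is at most triply exponential in a polynomial in $d$.

For fixed $r$, the number of elements needed to guarantee a monochromatic set of size $2r$ is bounded by a tower of exponentials of fixed height in $c$ (Erdős and Rado 1952). For sufficiently large $d$, this bound is less than $m$. Take such a set, and let $H$ consist of its first $r$ elements.

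Every increasing tuple from $H$ is an initial segment of an increasing $r$-tuple from the monochromatic set. So the prescribed sets of actions are uniform when restricted to $P\cup H$. The rule instances on $P\cup H$ remain true, because they are quantifier-free. This gives an agent with uniform sets that survives $L$ steps on $A_{d,r}$.

It follows that $A_{d,tow(d)}\in Sol(F)$, although $A_{d,tow(d)}\notin K$. This is a contradiction. ∎
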